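\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Id}{I}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hF}{\widehat{\mathcal{F}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{On Nonexpansive Retracts of Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all nonexpansive retracts of real $L_p$ spaces, $p\in[1,\infty)\setminus\{2\}$, on arbitrary measure spaces. For $p>1$, they are exactly the closed, convex sets which contain the pointwise median of any three of their elements. These are also exactly the fixed point sets of $\alpha$-firmly nonexpansive operators, and the retraction can be chosen averaged with a constant depending only on $p$. This is a nonlinear version of Ando's theorem on contractive projections. In $L_1$, where retracts need not be convex, convexity has to be replaced by the existence of a conical bicombing. Moreover, the fixed point sets of nonexpansive operators on $L_1$ spaces are, up to isometry, exactly the complete median metric spaces. Finally, we give applications to nonlinear conditional expectations, nonexpansive envelopes and feasibility problems.
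\end{abstract}

\section{Introduction}

Fixed point methods for feasibility problems start by writing each constraint as the fixed point set of a nonexpansive operator. In a Hilbert space, the metric projection does this for every closed, convex set. In other spaces of dimension at least three, even a bounded, smooth convex body is never a nonexpansive retract \cite{Bruck74}. B\"erd\"ellima and Steidl \cite{BS} developed a calculus of $\alpha$-firmly nonexpansive operators in $r$-uniformly convex spaces. They applied it to feasibility problems in $L_p$ whose constraints are ranges of linear contractive projections with contractive complement. This raises the question of which subsets of $L_p$ such a theory can reach at all.

For linear subspaces, the answer is given by the theorems of Douglas \cite{Douglas} and Ando \cite{Ando}, see also \cite{BL}: for $p\neq2$, the ranges of contractive projections are the ranges of weighted conditional expectations. In this paper, we answer the question without linearity. For $p\in(1,\infty)\setminus\{2\}$, a nonempty set $C\subseteq L_p$ is a nonexpansive retract if and only if it is closed, convex and
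\begin{equation}\label{eq:med}
f,g,h\in C\quad\Longrightarrow\quad \med(f,g,h):=(f\wedge g)\vee(g\wedge h)\vee(f\wedge h)\in C.
\end{equation}
Note that \eqref{eq:med} does not involve the exponent. For $p=1$, the same description holds with convexity replaced by the existence of a conical bicombing. Since the nonexpansive retracts of $L_2$ are the closed, convex sets and those of $L_\infty$ over a $\sigma$-finite measure are the hyperconvex sets \cite{AP}, this covers the whole scale of real Lebesgue spaces. Complex scalars are not treated.

Nonlinear contractive projections were studied by Bruck \cite{Bruck73} and, by means of minimal points and optimal sets, by Beauzamy and Maurey \cite{BM}. The closest earlier results are those of Westphal \cite{Westphal} and Davis and Enflo \cite{DE} in sequence spaces, where contractive sets are described by half-spaces depending on two coordinates. See \cite{CL} for more recent work in this direction. Such a description is impossible for nonatomic measures, since then no hyperplane is the range of a contractive projection \cite{BM}. Contractive subsets of function spaces were investigated by Enflo \cite{Enflo1,Enflo2}. We know of no earlier statement of the criterion \eqref{eq:med} for general measures, but we could not consult \cite{DE,Enflo1,Enflo2,Westphal} directly. In particular, we claim no priority for sequence spaces with $p>1$ or for convex subsets of $L_1$. Our result for arbitrary subsets of $L_1$ is a continuous counterpart of Bandelt's theorem that the retracts of hypercubes are the median graphs \cite{Bandelt}.

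In Section \ref{s:means}, we show that a closed, convex set which is stable under one nonlinear mean is stable under all of them. This rigidity theorem is what allows us to pass from finitely many coordinates to arbitrary measures. Section \ref{s:Lp} contains the characterization for $p>1$. The case $p=1$ requires a different construction, which is given in Section \ref{s:L1}. Applications follow in Section \ref{s:appl}.

\section{Admissible Means}\label{s:means}

Throughout the paper, $L_p$ is the real Lebesgue space on a measure space $(\Omega,\Sigma,\mu)$, and $p\in[1,\infty)$. We call $F:\R^n\to\R$ an \emph{admissible mean} if it is nondecreasing in each variable and
\[
F(at_1+b,\dots,at_n+b)=aF(t_1,\dots,t_n)+b\qquad\text{for all } a,b\in\R .
\]
It follows that
\begin{equation}\label{eq:lip}
\min_i t_i\le F(t)\le\max_i t_i,\qquad |F(s)-F(t)|\le\max_i|s_i-t_i|.
\end{equation}
Compositions and pointwise limits of admissible means are admissible. Means act pointwise on functions and coordinatewise on vectors. A set $C$ is \emph{$F$-stable} if $F(f_1,\dots,f_n)\in C$ for all $f_1,\dots,f_n\in C$. Sets with property \eqref{eq:med} are called \emph{median stable}.

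The linear admissible means are the convex combinations, and the median is a nonlinear one. For $p>1$, set $\varphi(t):=|t|^{p-1}\operatorname{sgn}t$. Given weights $\lambda_i\ge0$ with sum $1$, let $M_\lambda(t)$ be the unique minimizer of $s\mapsto\sum_i\lambda_i|t_i-s|^p$. Equivalently,
\begin{equation}\label{eq:pmean}
\sum_{i=1}^n\lambda_i\varphi\big(t_i-M_\lambda(t)\big)=0 .
\end{equation}
This \emph{$p$-mean} is admissible and depends continuously on $\lambda$. For $\lambda=(\frac13,\frac13,\frac13)$, it is symmetric and $M_\lambda(1,0,0)=(1+2^{1/(p-1)})^{-1}$, so it is nonlinear if $p\ne2$.

We recall the interpolation lemma of Baker and Pixley \cite{BP}.

\begin{lemma}\label{l:BP}
Let $C$ be a median stable set of functions on a set which is partitioned into finitely many pieces. Suppose that a function $g$ agrees on any two pieces with some element of $C$. Then $g\in C$.
\end{lemma}

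\begin{proof}
Suppose that $g$ can be matched on any $k\ge2$ pieces. Given $k+1$ pieces, choose $f_i\in C$, $i=1,2,3$, matching $g$ on all of them except possibly the $i$-th. Then $\med(f_1,f_2,f_3)$ matches $g$ on all $k+1$ pieces.
\end{proof}

For the rest of this section, $G$ denotes a nonlinear admissible mean of $m$ variables. We start with subspaces of $\R^N$.

\begin{lemma}\label{l:subspace}
If a linear subspace $V\subseteq\R^N$ is $G$-stable, then $V^\perp$ is spanned by vectors with at most two nonzero entries.
\end{lemma}

\begin{proof}
By induction on the size of the support, $V^\perp$ is spanned by its nonzero vectors of inclusion-minimal support. Let $c$ be such a vector and $S$ its support. Every element of $V^\perp$ supported in $S$ is a multiple of $c$. Hence the restrictions to $S$ of the elements of $V$ fill the hyperplane $c^\perp\subseteq\R^S$.

Suppose that $S$ contains three indices, say $1,2,3$. For $s,t\in\R^m$, choose $x^1,\dots,x^m\in V$ with
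\[
x^i|_S=\Big(\frac{s_i}{c_1},\frac{t_i}{c_2},-\frac{s_i+t_i}{c_3},0,\dots,0\Big).
\]
Since $G(x^1,\dots,x^m)$ is orthogonal to $c$, we get $G(s)+G(t)=G(s+t)$. As $G$ is homogeneous, it is linear, which is a contradiction.
\end{proof}

A \emph{binary half-space} is a set $\{x\in\R^N: ax_j+bx_k\le c\}$. It is stable under every admissible mean $F$. Indeed, if $as_i\le c-bt_i$ for all $i$, then $aF(s)\le c-bF(t)$. The next proposition extends the finite dimensional description in \cite{DE,Westphal} from $p$-means to arbitrary nonlinear means.

\begin{proposition}\label{p:finite}
Every nonempty, closed, convex, $G$-stable set $D\subseteq\R^N$ is an intersection of binary half-spaces. In particular, $D$ is stable under all admissible means.
\end{proposition}

\begin{proof}
Stability is preserved by translations, multiplication by real scalars, intersections, increasing unions and closures. We may assume that $0$ lies in the relative interior of $D$. Then the linear span $V=\bigcup_{t>0}tD$ is $G$-stable. By Lemma \ref{l:subspace}, it is an intersection of binary half-spaces.

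For a relative boundary point $z$ of $D$, the tangent cone $K_z:=\overline{\bigcup_{t>0}t(D-z)}$ is $G$-stable. If $D$ has only one supporting hyperplane in $V$ at $z$, then $K_z$ is a half-space of $V$. By \cite[Theorem 18.8]{Rock}, $D$ is the intersection of $V$ with the sets $z+K_z$ for these points $z$. Fix one of them. The hyperplane $V_0:=K_z\cap(-K_z)$ of $V$ is $G$-stable. Thus Lemma \ref{l:subspace} provides $c\in V_0^\perp\setminus V^\perp$ with at most two nonzero entries. After a possible change of sign, $K_z=\{x\in V:c\cdot x\le0\}$, and the assertion follows.
\end{proof}

To pass to $L_p$, we approximate the means instead of the set. The device of evaluating all composite operations on finitely many arguments comes from universal algebra \cite{Geiger}.

\begin{thm}\label{t:rigid}
If a closed, convex set $C\subseteq L_p$ is stable under one nonlinear admissible mean $G$, then it is stable under every admissible mean.
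\end{thm}

\begin{proof}
Let $F:\R^n\to\R$ be admissible. Let $\mathcal G$ be the smallest convex, $G$-stable set of functions on $\R^n$ containing the $n$ coordinate functions. Each $H\in\mathcal G$ is admissible, and $C$ is $H$-stable.

Choose a dense sequence $(t^j)_{j\ge1}$ in $\R^n$ and set
\[
D_N:=\overline{\{(H(t^1),\dots,H(t^N)):H\in\mathcal G\}}\subseteq\R^N .
\]
This set is closed, convex and $G$-stable, and so it is $F$-stable by Proposition \ref{p:finite}. It contains the vectors $(t^1_i,\dots,t^N_i)$, $i=1,\dots,n$, and therefore also $(F(t^1),\dots,F(t^N))$. Hence there is $H_N\in\mathcal G$ with $|H_N(t^j)-F(t^j)|\le1/N$ for $j\le N$. By \eqref{eq:lip}, $H_N\to F$ at every point of $\R^n$.

For $f_1,\dots,f_n\in C$, the functions $H_N(f_1,\dots,f_n)\in C$ are dominated by $\max_i|f_i|$. Thus they converge in $L_p$ to $F(f_1,\dots,f_n)$, which consequently lies in $C$.
\end{proof}

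\section{Nonexpansive Retracts of $L_p$ Spaces}\label{s:Lp}

In this section, $p\in(1,\infty)$. A set $C\subseteq L_p$ is a \emph{nonexpansive retract} if some nonexpansive map $L_p\to C$ fixes every point of $C$. An operator $T$ is \emph{$\alpha$-averaged}, $\alpha\in(0,1)$, if $T=(1-\alpha)\Id+\alpha N$ with $N$ nonexpansive. It is \emph{$\alpha$-firmly nonexpansive} \cite{BS} if, for all $x,y$,
\[
\|Tx-Ty\|^r\le\|x-y\|^r-\frac{c_r}{2}\frac{1-\alpha}{\alpha}\|(\Id-T)x-(\Id-T)y\|^r,
\]
where $r=\max\{p,2\}$ and $c_r$ is the constant of $r$-uniform convexity of $L_p$. Every $\alpha$-averaged operator has this property \cite[Proposition 3.6]{BS}.

We will obtain retractions by solving, for given $x\in L_p$, the variational inequality
\begin{equation}\label{eq:VI}
z\in C,\qquad \int(x-z)\,\varphi(y-z)\,d\mu\le0\quad\text{for all }y\in C .
\end{equation}
If $x\in C$, then the choice $y=x$ gives $z=x$. If $z,z'$ are solutions for $x,x'$, then adding the two inequalities gives
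\begin{equation}\label{eq:firm}
\|z-z'\|^p\le\int(x-x')\,\varphi(z-z')\,d\mu .
\end{equation}
By H\"older's inequality, $\|z-z'\|\le\|x-x'\|$. Thus, if \eqref{eq:VI} is solvable for every $x$, the solution is unique and defines a nonexpansive retraction $Q_Cx:=z$, called the \emph{sunny nonexpansive retraction} onto $C$. We use the following theorem of Bruck \cite{Bruck73} and Reich \cite{Reich}, specialized from uniformly smooth spaces to $L_p$: \emph{if $C$ is a nonexpansive retract of $L_p$, then \eqref{eq:VI} is solvable for every $x$.}

We first deal with finitely generated sets.

\begin{lemma}\label{l:hull}
For $A=\{a_1,\dots,a_n\}\subseteq L_p$, the set
\[
[A]:=\{F(a_1,\dots,a_n):F\text{ is an admissible mean}\}
\]
is a compact nonexpansive retract of $L_p$ containing $A$.
\end{lemma}

\begin{proof}
Clearly, $[A]$ contains $A$ and is stable under all admissible means. By \eqref{eq:lip} and the Arzel\`a--Ascoli theorem, every sequence of admissible means of $n$ variables has a pointwise convergent subsequence. Hence $[A]$ is compact by dominated convergence.

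Fix $x\in L_p$. By compactness, it suffices to find $z\in[A]$ satisfying the inequality in \eqref{eq:VI} for finitely many given $y_1,\dots,y_k\in[A]$. For $\lambda$ in the probability simplex of $\R^k$, set
\[
z_\lambda:=M_\lambda(y_1,\dots,y_k)\in[A],\qquad g_i(\lambda):=\int(x-z_\lambda)\,\varphi(y_i-z_\lambda)\,d\mu .
\]
The functions $g_i$ are continuous, and $\sum_i\lambda_ig_i(\lambda)=0$ by \eqref{eq:pmean}. We now argue as in Nash's proof of the existence of equilibria. By Brouwer's theorem, the map
\[
\lambda\mapsto\Big(\frac{\lambda_i+g_i(\lambda)^+}{1+\sum_jg_j(\lambda)^+}\Big)_{i=1}^k
\]
has a fixed point. There we have $g_i^+=\lambda_i\sum_jg_j^+$. Multiplying by $g_i$ and summing yields $\sum_i(g_i^+)^2=0$, so that $g_i(\lambda)\le0$ for all $i$.
\end{proof}

In $L_p$, inequality \eqref{eq:firm} with $z=Tx$ and $z'=Tx'$ expresses that $T$ is firmly nonexpansive in the sense of Bruck. Such operators are $\alpha$-firmly nonexpansive by \cite[Proposition 3.2]{BS}. The next proposition shows that they are even averaged.

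\begin{proposition}\label{p:avg}
There is $\alpha_p\in(0,1)$, depending only on $p$, with the following property. If $T:L_p\to L_p$ satisfies \eqref{eq:firm} with $z=Tx$, $z'=Tx'$ for all $x,x'$, then $T$ is $\alpha_p$-averaged.
\end{proposition}

\begin{proof}
Set $B(s,h):=|s+h|^p-|s|^p-p\varphi(s)h$ and $\psi(h):=h^2(1+|h|)^{p-2}$. The quotient $B(1,h)/\psi(h)$ is positive and continuous for $h\ne0$. It tends to $p(p-1)/2$ at $0$ and to $1$ at $\pm\infty$, so it lies between two positive constants. Further, $\psi(-\varepsilon h)\le\varepsilon^{\min\{p,2\}}\psi(h)$ for $\varepsilon\in(0,1]$. Hence there is $\varepsilon\in(0,1]$ such that
\[
B(s,-\varepsilon h)\le B(s,h)\qquad\text{for all }h\in\R
\]
when $s=1$. By homogeneity this holds for all $s\ne0$, and for $s=0$ it is obvious.

Let $u:=Tx-Tx'$ and $v:=x-x'-u$. By assumption $\int\varphi(u)v\ge0$, and therefore
\begin{align*}
\|u-\varepsilon v\|^p&=\|u\|^p-\varepsilon p\int\varphi(u)v+\int B(u,-\varepsilon v)\\
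&\le\|u\|^p+p\int\varphi(u)v+\int B(u,v)=\|x-x'\|^p .
\end{align*}
Thus $(1+\varepsilon)T-\varepsilon\Id$ is nonexpansive, and we can take $\alpha_p=1/(1+\varepsilon)$.
\end{proof}

We can now prove our first main result.

\begin{thm}\label{t:main}
Let $p\in(1,\infty)\setminus\{2\}$. For a nonempty set $C\subseteq L_p$, the following are equivalent:
\begin{itemize}
\item[i)] $C$ is closed, convex and median stable.
\item[ii)] $C$ is a nonexpansive retract of $L_p$.
\item[iii)] The retraction $Q_C$ exists and is $\alpha_p$-averaged.
\item[iv)] $C=\Fix T$ for an operator $T:L_p\to L_p$ which is $\alpha$-firmly nonexpansive for some $\alpha$.
\item[v)] $C=\Fix T$ for a nonexpansive operator $T:L_p\to L_p$.
\end{itemize}
\end{thm}

\begin{proof}
i) $\Rightarrow$ ii). Fix $a\in C$ and consider the finite sets $A$ with $a\in A\subseteq C$, directed by inclusion. By Theorem \ref{t:rigid} with $G=\med$, we have $[A]\subseteq C$. Let $R_A$ be a nonexpansive retraction onto $[A]$, as provided by Lemma \ref{l:hull}. Since $\|R_Ax-a\|\le\|x-a\|$, the weak limit $Rx$ of $R_Ax$ exists along a fixed ultrafilter containing all tails of the directed set. It belongs to the weakly closed set $C$. The map $R$ is nonexpansive by weak lower semicontinuity of the norm. If $x\in C$, then eventually $x\in A$, so that $Rx=x$.

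ii) $\Rightarrow$ iii) follows from the theorem of Bruck and Reich and Proposition \ref{p:avg}. The implications iii) $\Rightarrow$ iv) $\Rightarrow$ v) are clear.

v) $\Rightarrow$ i). The set $C$ is closed and convex, see \cite[Lemma 4.1]{BS}. We use the minimal point argument of \cite{BM}. For $f_1,f_2,f_3\in C$ and $\lambda=(\frac13,\frac13,\frac13)$, the function $z:=M_\lambda(f_1,f_2,f_3)$ is the unique minimizer of $\sum_i\|\cdot-f_i\|^p$ on $L_p$. Since $\|Tz-f_i\|\le\|z-f_i\|$ for each $i$, we get $Tz=z$. Hence $C$ is stable under $M_\lambda$, which is nonlinear as $p\ne2$. By Theorem \ref{t:rigid}, $C$ is median stable.
\end{proof}

\begin{example}
Let $p\in(1,\infty)\setminus\{2\}$. In $L_p(0,1)$, the nondecreasing functions, the $1$-Lipschitz functions, the order intervals and all their nonempty intersections are ranges of averaged retractions. On the other hand, the set of probability densities in $L_p(0,1)$ is not the fixed point set of any nonexpansive operator, since three densities with disjoint supports have median $0$.
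\end{example}

\section{Nonexpansive Retracts of $L_1$ Spaces}\label{s:L1}

In $L_1$, the necessity of \eqref{eq:med} is easy. For $m=\med(f_1,f_2,f_3)$ and every $x\in L_1$, integrating the corresponding scalar inequality gives
\begin{equation}\label{eq:fermat}
\sum_{i=1}^3\|x-f_i\|\ge\sum_{i=1}^3\|m-f_i\|+\|x-m\| .
\end{equation}
Taking $x=Tm$ shows that $\Fix T$ is median stable for every nonexpansive $T:L_1\to L_1$. The difficulty lies in the converse, because median stable sets are in general not weakly closed.

We first treat sets of indicator functions. Let $(W,\nu)$ be a measure space. Let $\F$ be a family of sets of finite measure, taken modulo null sets, such that $\emptyset\in\F$ and $\{1_A:A\in\F\}$ is closed and median stable in $L_1(\nu)$. Define
\[
\hF:=\big\{u\in L_1(\nu):0\le u\le1,\ \{u>t\}\in\F\text{ for all }t\in(0,1)\big\}.
\]
For $[0,1]$-valued integrable functions we have
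\begin{equation}\label{eq:layer}
\|u-v\|=\int_0^1\nu\big(\{u>t\}\,\triangle\,\{v>t\}\big)\,dt .
\end{equation}
Hence a limit $u$ of elements of $\hF$ has $\{u>t\}\in\F$ for almost every $t\in(0,1)$. Since $t\mapsto1_{\{u>t\}}$ is right continuous in $L_1(\nu)$, this holds for every $t\in(0,1)$. So $\hF$ is closed.

Let $\mathbb M$ be the collection of finite, median stable subfamilies of $\F$ containing $\emptyset$. Finitely many sets generate a finite ring, so $\mathbb M$ is directed by inclusion and its union is $\F$. For $M\in\mathbb M$, let $K_M$ consist of all $u:W\to[0,1]$ whose level sets $\{u>t\}$, $t\ge0$, are unions of members of $M$. The sets $K_M$ increase with $M$.

\begin{lemma}\label{l:annihilate}
Let $M\in\mathbb M$.
\begin{itemize}
\item[i)] $K_M$ is convex. For $u,v\in K_M$ and $\delta>0$, it contains $\med(u-\delta,v,u+\delta)$ and $(u-\delta)^+$.
\item[ii)] There is a nonexpansive map $\rho_M:K_M\to K_M\cap\hF$ such that $\rho_Mu\le u$, with equality if $\{u>0\}\in M$.
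\end{itemize}
\end{lemma}

\begin{proof}
Medians with $\emptyset$ are intersections, so $M$ is stable under intersections. For an atom $a$ of the finite ring generated by $M$, let $\bar a$ be the smallest member of $M$ containing $a$. Write $b\preceq a$ if $b\subseteq\bar a$. This is a partial order, since $M$ separates the atoms. The unions of members of $M$ correspond exactly to the down-sets of this order. Therefore
\[
K_M=\Big\{\sum_au_a1_a:\ 0\le u_a\le1,\ \ u_a\le u_b\text{ whenever }b\preceq a\Big\},
\]
which gives i).

Call two atoms \emph{compatible} if some member of $M$ contains both. Comparable atoms are compatible. We claim that the union $U$ of a down-set of pairwise compatible atoms belongs to $M$. Take two atoms $a,b$. If both lie in $U$, some member of $M$ contains both. If only $a$ lies in $U$, then $\bar a$ contains $a$ but not $b$. If neither does, we use $\emptyset$. The claim now follows from Lemma \ref{l:BP}.

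For an incompatible pair $\{a,b\}$, consider the operation which replaces the masses $\xi=u_a\nu(a)$ and $\eta=u_b\nu(b)$ by $(\xi-\eta)^+$ and $(\eta-\xi)^+$. It is nonexpansive in $L_1$, does not increase $u$, and results in $u_au_b=0$. It changes nothing if this product vanishes already. Let $\rho_M$ be the composition of these operations over all incompatible pairs, performed in order of nonincreasing $\nu(\bar a)+\nu(\bar b)$.

We check that we never leave $K_M$. Suppose that the current function $u$ lies in $K_M$ when the pair $\{a,b\}$ is reached, and that $u_a,u_b>0$. If $a'\succ a$, then $\{a',b\}$ is incompatible and has been treated before. Hence $u_{a'}u_b=0$, that is, $u_{a'}=0$. Likewise $u_{b'}=0$ for $b'\succ b$. So lowering $u_a$ and $u_b$ to nonnegative values violates none of the inequalities defining $K_M$.

At the end, the atoms in the support are pairwise compatible. By the claim, all level sets of $\rho_Mu$ belong to $M$. Finally, if $\{u>0\}\in M$, then none of the operations changes $u$.
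\end{proof}

A weak limit of the maps $\rho_M$ need not take values in $\hF$. However, it still removes a definite amount of mass from each function outside $\hF$, and we exploit this by iteration.

\begin{proposition}\label{p:Pi}
There is a nonexpansive retraction $\Pi:L_1(\nu)\to\hF$.
\end{proposition}

\begin{proof}
Let $K_0:=\bigcup_MK_M$, and let $K$ be its closure in $L_1(\nu)$. Both sets are convex.

1. We retract $K$ onto $\hF$. Fix an ultrafilter on $\mathbb M$ containing all tails. For $u\in K_0$, the functions $\rho_Mu$ are eventually defined and lie in the weakly compact order interval $[0,u]$. Let $Su\in K$ be their weak limit. Then $S$ is nonexpansive, and since $\int(u-\rho_Mu)=\|u-\rho_Mu\|$, we have
\begin{equation}\label{eq:S}
0\le Su\le u,\qquad \int(u-Su)\,d\nu\ge\dist(u,\hF).
\end{equation}
By continuity, $S$ extends to a nonexpansive map $K\to K$ satisfying \eqref{eq:S}. Each $u\in\hF$ is the limit of the functions $\frac1n\sum_{k=1}^{n-1}1_{\{u>k/n\}}$, and each of these is fixed by $\rho_M$ for all large $M$. Thus $\hF\subseteq K$, and $S$ fixes $\hF$ pointwise.

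For $u\in K$, the sequence $S^ku$ is decreasing and nonnegative, so it converges in norm. By \eqref{eq:S},
\[
\dist(S^ku,\hF)\le\|S^ku-S^{k+1}u\|\to0 .
\]
Hence $S^\infty:=\lim_kS^k$ is a nonexpansive retraction of $K$ onto $\hF$.

2. We retract $L_1(\nu)$ onto $K$ by a truncation argument familiar from the theory of completely accretive operators \cite{BC}. Let $K_2\supseteq K$ be the closure of $K_0$ in $L_2(\nu)$, and let $P$ be the metric projection of $L_2(\nu)$ onto $K_2$. For $x,x'\in L_1\cap L_2$, set $w:=Px-Px'$ and $w_\delta:=\med(-\delta,w,\delta)$. By Lemma \ref{l:annihilate} i) and continuity, $Px-w_\delta$ and $Px'+w_\delta$ belong to $K_2$. Hence $\int(x-Px)w_\delta\ge0\ge\int(x'-Px')w_\delta$, and so
\[
\int w\,w_\delta\,d\nu\le\int(x-x')\,w_\delta\,d\nu\le\delta\|x-x'\|_1 .
\]
Dividing by $\delta$ and letting $\delta\to0$ gives $\|Px-Px'\|_1\le\|x-x'\|_1$. As $P0=0$, we get $Px\in K_2\cap L_1$.

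Moreover, $K_2\cap L_1=K$. Indeed, let $u_n\in K_0$ converge in $L_2$ to $u\in L_1$. The functions $(u_n-\delta)^+\in K_0$ have supports of uniformly bounded measure, so they converge to $(u-\delta)^+$ also in $L_1$. Letting $\delta\to0$ gives $u\in K$. Thus $P$ extends by continuity to a nonexpansive retraction $L_1(\nu)\to K$, and we set $\Pi:=S^\infty P$.
\end{proof}

By the next theorem, every closed, median stable set is a nonexpansive retract on average, even if it is disconnected.

\begin{thm}\label{t:random}
For a nonempty, closed set $C\subseteq L_1$, the following are equivalent:
\begin{itemize}
\item[i)] $C$ is median stable.
\item[ii)] There are maps $R_t:L_1\to C$, $t\in(0,1)$, fixing $C$ pointwise, such that $t\mapsto R_tx$ is Bochner integrable and $\int_0^1\|R_tx-R_ty\|\,dt\le\|x-y\|$ for all $x,y\in L_1$.
\item[iii)] Every Lipschitz map $g$ from $C$ to a Banach space has an extension to $L_1$ with the same Lipschitz constant and with values in the closed convex hull of $g(C)$.
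\end{itemize}
\end{thm}

\begin{proof}
i) $\Rightarrow$ ii). After a translation, $0\in C$. After a lattice isometry, $\mu$ is a direct sum of finite measures. Let $W:=\Omega\times\R$ carry the product $\nu$ of $\mu$ and Lebesgue measure. For $x\in L_1$, set
\[
E_x:=\{(\omega,s):0<s<x(\omega)\ \text{ or }\ x(\omega)<s<0\}.
\]
The map $x\mapsto1_{E_x}$ is an isometry and preserves medians. Hence Proposition \ref{p:Pi} applies to $\F:=\{E_y:y\in C\}$. Define $R_tx\in C$ by
\[
E_{R_tx}=\{\Pi(1_{E_x})>t\}.
\]
This is right continuous in $t$, hence strongly measurable, and equals $x$ if $x\in C$. The inequality follows from \eqref{eq:layer}, and the case $y=0$ gives integrability.

ii) $\Rightarrow$ iii). Take $x\mapsto\int_0^1g(R_tx)\,dt$.

iii) $\Rightarrow$ i). Let $f_1,f_2,f_3\in C$ have median $m$. Extend the nonexpansive map $g:C\to\ell_\infty^3$, $g_i(x):=\|x-f_i\|$, according to iii). Since $g_i(f_i)=0$, the extension satisfies $g_i(m)\le\|m-f_i\|$. On the other hand, \eqref{eq:fermat} and the condition on the values give $\sum_ig_i(m)\ge\sum_i\|m-f_i\|+\dist(m,C)$. Thus $m\in C$.
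\end{proof}

A \emph{conical bicombing} on a metric space $(C,d)$ is a choice of constant speed geodesics $\sigma_{xy}:[0,1]\to C$ from $x$ to $y$, for all $x,y\in C$, such that
\[
d\big(\sigma_{xy}(t),\sigma_{x'y'}(t)\big)\le(1-t)\,d(x,x')+t\,d(y,y').
\]
Let $\mathcal P_1(C)$ denote the Radon probability measures with finite first moment, equipped with the Wasserstein-$1$ distance. We use the following result \cite[Theorem 2.6]{Basso}, which rests on constructions of Es-Sahib, Heinich and Navas: \emph{a complete metric space $C$ with a conical bicombing admits a nonexpansive map $\beta:\mathcal P_1(C)\to C$ with $\beta(\delta_x)=x$ for all $x\in C$.} This leads to our second main result.

\begin{thm}\label{t:L1}
A nonempty set $C\subseteq L_1$ is a nonexpansive retract if and only if it is closed, median stable and admits a conical bicombing. In particular, a closed, convex set is a nonexpansive retract if and only if it is median stable.
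\end{thm}

\begin{proof}
If $R$ is a nonexpansive retraction onto $C$, then $C=\Fix R$ is closed and median stable by \eqref{eq:fermat}. The curve $\sigma_{xy}(t):=R((1-t)x+ty)$ joins $x$ to $y$ and is $\|x-y\|$-Lipschitz, so it is a constant speed geodesic. These curves inherit the conical inequality from line segments.

Conversely, take $R_t$ from Theorem \ref{t:random} and let $\pi_x\in\mathcal P_1(C)$ be the distribution of $t\mapsto R_tx$. The coupling $(R_tx,R_ty)$ shows that $x\mapsto\pi_x$ is nonexpansive, and $\pi_x=\delta_x$ for $x\in C$. Hence $x\mapsto\beta(\pi_x)$ is a nonexpansive retraction.
\end{proof}

\begin{example}
It does not suffice that $C$ is geodesic. The indicator functions form a closed, geodesic, median stable subset of $L_1(0,1)$. The constant $\frac12$ has distance $\frac12$ from each of them, whereas $1_A$ has distance $1$ from $1-1_A$. So there is no nonexpansive retraction onto this set.
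\end{example}

A metric space is \emph{median} if for any three points there is exactly one point lying metrically between each two of them. In $L_1$, this point is the pointwise median. Every median metric space embeds isometrically into some $L_1$ space \cite{CDH}, and its image is then median stable. This yields intrinsic descriptions of retracts and fixed point sets. In contrast to Theorem \ref{t:main}, the two classes differ.

\begin{corollary}
Let $C$ be a nonempty metric space.
\begin{itemize}
\item[i)] $C$ is isometric to a nonexpansive retract of an $L_1$ space if and only if it is complete, median and admits a conical bicombing.
\item[ii)] $C$ is isometric to the fixed point set of a nonexpansive operator on an $L_1$ space if and only if it is complete and median.
\end{itemize}
\end{corollary}

\begin{proof}
Only the sufficiency in ii) remains to be shown. Represent $C$ by a family $\F$ as in the proof of Theorem \ref{t:random}. We combine $\Pi$ with the map of Alspach \cite{Alspach}. On $L_1((0,1)\times W)=L_1((0,1);L_1(\nu))$, define
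\[
(Tu)(s):=\begin{cases}\min\{2\,\Pi(u(2s)),1\},&s<\frac12,\\[2pt] \big(2\,\Pi(u(2s-1))-1\big)^+,&s>\frac12.\end{cases}
\]
The scalar functions $\min\{2t,1\}$ and $(2t-1)^+$ are nondecreasing with sum $2t$, so $T$ is nonexpansive. It fixes the constant maps $s\mapsto1_A$, $A\in\F$.

Conversely, let $Tu=u$. Both scalar functions map $\hF$ into itself, so $u(s)\in\hF$ almost everywhere, and $\Pi$ can be dropped from the equation. For almost every $w\in W$, the function $f:=u(\cdot,w)$ then satisfies $|\{0<f<1\}|\le\frac12|\{0<f<1\}|$. Hence $f$ is an indicator function and $f(s)=f(2s\bmod1)$. By ergodicity of the doubling map, $f$ is constant. Thus $u\equiv1_A$ with $A\in\F$.
\end{proof}

\section{Illustrative Applications}\label{s:appl}

We conclude with three consequences of Theorem \ref{t:main}. Throughout this section, $p\in(1,\infty)\setminus\{2\}$.

\subsection{Nonlinear Conditional Expectations}

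On a probability space, a linear contractive projection on $L_p$ which fixes the constants is a conditional expectation \cite{Ando}. In particular, it is positive and contractive in every $L_q$ norm. These conclusions do not depend on linearity.

\begin{thm}
Let $\mu$ be a probability measure, $C\subseteq L_p$ a nonexpansive retract containing all constant functions, and $Q:=Q_C$.
\begin{itemize}
\item[i)] $Q$ preserves integrals, and $\int\Phi(Qx-Qx')\le\int\Phi(x-x')$ for every convex $\Phi:\R\to[0,\infty)$. In particular, $Q$ is order preserving and nonexpansive in every $L_q$ norm, $q\in[1,\infty]$.
\item[ii)] For $x\in L_2\cap L_p$, the point $Qx$ is the nearest point to $x$ in $C\cap L_2$ for the $L_2$ norm.
\item[iii)] If $C$ is a cone, then $\mathcal L:=\{A:1_A\in C\}$ is stable under countable unions and intersections, and $C=\{f\in L_p:\{f>t\}\in\mathcal L\text{ for all }t\in\R\}$.
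\end{itemize}
\end{thm}

\begin{proof}
Being closed and convex and containing the line of constants, $C$ is invariant under adding constants. Let $z:=Qx$. Testing \eqref{eq:VI} with $z\pm1$ gives $\int(x-z)=0$. For $y\in C$, $t\in\R$ and $\delta>0$, Theorem \ref{t:main} allows us to test with $\med(z,y-t,z+\delta)$. Dividing by $\delta^{p-1}$ and letting $\delta\to0$, we obtain
\begin{equation}\label{eq:level}
\int_{\{y-z>t\}}(x-z)\,d\mu\le0 .
\end{equation}
By a limit in $t$, the same holds for $\{y-z\ge t\}$.

i) Let $z':=Qx'$ and $w:=z-z'$. By \eqref{eq:level} and passage to complements,
\[
\int_{\{w>t\}}(x'-z')\le0\le\int_{\{w>t\}}(x-z).
\]
Hence $\int(w-t)^+\le\int_{\{w>t\}}(x-x'-t)\le\int(x-x'-t)^+$, and also $\int w=\int(x-x')$. This proves the inequality for piecewise affine convex $\Phi$, and monotone approximation gives the general case.

ii) By i) with $x'=0$, we have $z\in L_2$. For $y\in C\cap L_2$, write $y-z=\int_\R(1_{\{y-z>t\}}-1_{\{0>t\}})\,dt$. Then \eqref{eq:level} and Fubini's theorem give $\int(x-z)(y-z)\le0$.

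iii) Medians with $0$ and $1$ give intersections and unions, and closedness gives countable ones. For $f\in C$, we have $1_{\{f>t\}}=\lim_n\med(0,n(f-t),1)\in C$. Conversely, a function in $L_p$ with level sets in $\mathcal L$ is a limit of functions $c+\sum_ic_i1_{A_i}$ with $c_i\ge0$ and $A_i\in\mathcal L$.
\end{proof}

By ii) and iii), for a cone $C$ the operator $Q$ is Brunk's conditional expectation given the $\sigma$-lattice $\mathcal L$ \cite{Brunk}, that is, an isotonic regression. For a subspace, $\mathcal L$ is a $\sigma$-algebra, and we recover the real case of Ando's result.

\subsection{Nonexpansive Envelopes}

The \emph{nonexpansive envelope} of a set is the smallest nonexpansive retract containing it. Its compactness was studied by Kopeck\'a and Reich \cite{KR}. In $L_p$, it can now be written down explicitly.

\begin{corollary}
The nonexpansive envelope of a nonempty set $B\subseteq L_p$ is the closure of the union of the sets $[A]$ over all nonempty, finite $A\subseteq B$. It is compact if $B$ is finite. On the other hand, $L_p(0,1)$ contains a null sequence whose envelope is the whole space.
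\end{corollary}

\begin{proof}
The first two assertions follow from Theorems \ref{t:rigid} and \ref{t:main} and Lemma \ref{l:hull}. For the last one, let $(g_k)$ be dense in $L_p(0,1)$. For each $k$, partition $(0,1)$ into finitely many intervals $J$ with $\|g_k1_J\|\le1/k$. The functions $g_k1_{J\cup J'}$ form a null sequence. By Lemma \ref{l:BP}, its envelope contains every $g_k$.
\end{proof}

\subsection{Feasibility Problems}

Finally, we return to the method of alternating contractive projections in \cite[Theorem 6.3]{BS}. By Theorem \ref{t:main}, the constraints below form the largest class that can be represented by nonexpansive operators on $L_p$.

\begin{thm}\label{t:feas}
Let $C_1,\dots,C_n\subseteq L_p$ be closed, convex, median stable sets with a common point, and let $T:=Q_{C_n}\cdots Q_{C_1}$.
\begin{itemize}
\item[i)] For every $x\in L_p$, the iterates $T^kx$ converge weakly to a point of $\bigcap_iC_i$.
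\item[ii)] In every infinite dimensional $L_p$ space, norm convergence can fail with $n=2$, a cone $C_1$ and a subspace $C_2$.
\end{itemize}
\end{thm}

Part i) follows from Theorem \ref{t:main} iii) together with \cite[Propositions 3.6, 4.2, 4.3 and Corollary 5.8]{BS}. Once the retractions are known to exist, convergence results of this kind go back to Bruck and Reich \cite{BR}. Part ii) is the $L_p$ counterpart of Hundal's example in Hilbert space \cite{Hundal}, and its proof is given in the appendix.

\appendix
\section{Proof of Theorem \ref{t:feas} ii)}

As in \cite{GL,Hundal}, we turn a vector slowly from each coordinate axis to the next. The reduction to two sets is Pierra's product space construction \cite{Pierra}.

\begin{proof}
1. For $\theta\in[0,\pi/2]$, let $v(\theta)=(v_1,v_2)$ be the unit vector of $\ell_p^2$ in direction $(\cos\theta,\sin\theta)$, and set
\[
H_{k,\theta}:=\{x\in\ell_p:v_2x_k\le v_1x_{k+1}\}.
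\]
For $x\notin H_{k,\theta}$, let $z$ arise from $x$ by replacing $(x_k,x_{k+1})$ with $(x_k\varphi(v_1)+x_{k+1}\varphi(v_2))\,v$. In these two coordinates, $x-z=c\,(\varphi(v_2),-\varphi(v_1))$ with $c=v_2x_k-v_1x_{k+1}>0$. For $y\in H_{k,\theta}$, we have $h:=y-z\in H_{k,\theta}$, so that
\[
\langle x-z,\varphi(h)\rangle=c\big(\varphi(v_2h_k)-\varphi(v_1h_{k+1})\big)\le0 .
\]
Thus $z$ is the image of $x$ under the sunny nonexpansive retraction onto $H_{k,\theta}$.

Let $\theta_j:=j\pi/(2N)$ and $v^j:=v(\theta_j)$, placed in the coordinates $k,k+1$. The retraction onto $H_{k,\theta_j}$ maps $v^{j-1}$ to $\gamma_jv^j$, where $\gamma_j:=\langle v^{j-1},\varphi(v^j)\rangle\in[0,1]$. Since $v$ is Lipschitz and $\varphi\circ v$ is uniformly continuous,
\[
1-\gamma_j\le\langle v^j-v^{j-1},\varphi(v^j)-\varphi(v^{j-1})\rangle=o(1/N)
\]
uniformly in $j$. For each $k\ge1$, choose $N=N_k$ with $\sum_j(1-\gamma_j)\le2^{-k-1}$. List the half-spaces $H_{k,\theta_j}$, $1\le j\le N_k$, lexicographically as $H_1,H_2,\dots$, with retractions $Q_1,Q_2,\dots$. Set $u_0:=e_1$ and $u_m:=Q_mu_{m-1}$. Then $\frac12\le\|u_m\|\le1$, the supports of the $u_m$ move to infinity, and $u_m\in H_i$ for all $i\le m$. Consequently, the segment $[u_{m-1},u_m]$ is fixed pointwise by $Q_i$ for $i<m$, and $Q_m$ maps it to $u_m$.

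2. Let $\eta_m:=2^{-m-4}$ and $w_1:=\frac14$. Choose recursively integers $n_m$ and weights $w_{m+1}>0$ with
\[
(1-w_m)^{n_m}\le\eta_m,\qquad w_{m+1}\le\min\Big\{\frac{w_m}{2},\frac{\eta_m}{2n_m}\Big\}.
\]
Set $w_0:=1-\sum_{i\ge1}w_i$, $H_0:=\ell_p$, $Q_0:=\Id$ and $S:=\sum_{i\ge0}w_iQ_i$. The points $y_l:=u_m+(1-w_m)^l(u_{m-1}-u_m)$ satisfy
\[
\|Sy_l-y_{l+1}\|=\Big\|\sum_{i>m}w_i(Q_iy_l-y_l)\Big\|\le\frac{2\eta_m}{n_m}.
\]
As $S$ is nonexpansive, we get $\|S^{n_m}u_{m-1}-u_m\|\le4\eta_m$, and therefore
\[
\|S^{n_1+\dots+n_m}e_1-u_m\|\le\tfrac14\qquad\text{for all }m .
\]
But $\liminf_m\|x-u_m\|\ge\frac12$ for every $x\in\ell_p$. Hence $(S^ke_1)$ does not converge in norm.

3. Let $Y$ be the space of sequences $(y_i)_{i\ge0}$ in $\ell_p$ with finite norm $(\sum_iw_i\|y_i\|^p)^{1/p}$. The cone $C_1:=\{y:y_i\in H_i\text{ for all }i\}$ and the subspace $C_2$ of constant sequences are closed, convex and median stable. By \eqref{eq:VI}, $Q_{C_1}y=(Q_iy_i)_i$, and $Q_{C_2}y$ is the constant sequence with value $\sum_iw_iy_i$. So $Q_{C_2}Q_{C_1}$ acts on $C_2$ as $S$.

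Finally, $Y$ is lattice isometric to $\ell_p$, and hence to a closed sublattice of any infinite dimensional $L_p$ space. This embedding preserves medians and the inequality \eqref{eq:VI}, so the example carries over.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alspach} D.~E. Alspach. A fixed point free nonexpansive map. \emph{Proc. Amer. Math. Soc.}, 82:423--424, 1981.

\bibitem{Ando} T. Ando. Contractive projections in $L_p$ spaces. \emph{Pacific J. Math.}, 17:391--405, 1966.

\bibitem{AP} N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. \emph{Pacific J. Math.}, 6:405--439, 1956.

\bibitem{BP} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.}, 143:165--174, 1975.

\bibitem{Bandelt} H.-J. Bandelt. Retracts of hypercubes. \emph{J. Graph Theory}, 8:501--510, 1984.

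\bibitem{Basso} G. Basso. Extending and improving conical bicombings. arXiv:2005.13941.

\bibitem{BM} B. Beauzamy and B. Maurey. Points minimaux et ensembles optimaux dans les espaces de Banach. \emph{J. Funct. Anal.}, 24:107--139, 1977.

\bibitem{BC} P. B\'enilan and M.~G. Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}. Dekker, 1991.

\bibitem{BS} A. B\"erd\"ellima and G. Steidl. On $\alpha$-firmly nonexpansive operators in $r$-uniformly convex spaces. arXiv:2104.05304.

\bibitem{BL} S.~J. Bernau and H.~E. Lacey. The range of a contractive projection on an $L_p$-space. \emph{Pacific J. Math.}, 53:21--41, 1974.

\bibitem{Bruck73} R.~E. Bruck. Nonexpansive projections on subsets of Banach spaces. \emph{Pacific J. Math.}, 47:341--355, 1973.

\bibitem{Bruck74} R.~E. Bruck. A characterization of Hilbert space. \emph{Proc. Amer. Math. Soc.}, 43:173--175, 1974.

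\bibitem{BR} R.~E. Bruck and S. Reich. Nonexpansive projections and resolvents of accretive operators in Banach spaces. \emph{Houston J. Math.}, 3:459--470, 1977.

\bibitem{Brunk} H.~D. Brunk. Conditional expectation given a $\sigma$-lattice and applications. \emph{Ann. Math. Statist.}, 36:1339--1350, 1965.

\bibitem{CDH} I. Chatterji, C. Dru\c{t}u and F. Haglund. Kazhdan and Haagerup properties from the median viewpoint. \emph{Adv. Math.}, 225:882--921, 2010.

\bibitem{CL} M. Ciesielski and G. Lewicki. Some remarks on contractive and existence sets. arXiv:2112.00366.

\bibitem{DE} W.~J. Davis and P. Enflo. Contractive projections on $\ell_p$ spaces. In \emph{Analysis at Urbana I}. Cambridge University Press, 1989.

\bibitem{Douglas} R.~G. Douglas. Contractive projections on an $L_1$ space. \emph{Pacific J. Math.}, 15:443--462, 1965.

\bibitem{Enflo1} P. Enflo. Contractive projections onto subsets of $L^1(0,1)$. In \emph{Analysis at Urbana I}. Cambridge University Press, 1989.

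\bibitem{Enflo2} P. Enflo. Contractive projections onto subsets of $L^p$-spaces. In \emph{Function Spaces}. Dekker, 1992.

\bibitem{Geiger} D. Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.}, 27:95--100, 1968.

\bibitem{GL} A. Genel and J. Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.

\bibitem{Hundal} H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{KR} E. Kopeck\'a and S. Reich. Nonexpansive retracts in Banach spaces. \emph{Banach Center Publ.}, 77:161--174, 2007.

\bibitem{Pierra} G. Pierra. Decomposition through formalization in a product space. \emph{Math. Programming}, 28:96--115, 1984.

\bibitem{Reich} S. Reich. Strong convergence theorems for resolvents of accretive operators in Banach spaces. \emph{J. Math. Anal. Appl.}, 75:287--292, 1980.

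\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Westphal} U. Westphal. Cosuns in $\ell^p(n)$. \emph{J. Approx. Theory}, 54:287--305, 1988.

\end{thebibliography}

\end{document}
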